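# Frequency Domain Resampling for Gridded Spatial Data at a Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resampling theory for spatial spectral averages assumes weak dependence, which a Markov random field can lose at a phase transition. We ask which spectral averages can be resampled regardless. Consider finite-valued, isotropic nearest-neighbour models on $\mathbb Z^2$ with a unique Gibbs measure, critical models included. For a smooth nonzero weight function, we show that the hybrid frequency domain bootstrap of Bera, Nordman and Bandyopadhyay is consistent for all these models if and only if the weight function averages to zero over the eight symmetries of the lattice. The usual isotropy contrasts are of this kind. For such contrasts we prove a model-free exponential tail bound, a root-$n$ normal limit, and consistency of both resampling steps, although the spectral density may be unbounded. These results rest on reflection positivity and also cover ordered phases.

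## 1. Introduction

Weighted averages of the periodogram are a standard tool for studying the covariance structure of gridded data. The bootstrap of Ng, Yau and Chen (2021) approximates their distributions for Gaussian fields. Bera, Nordman and Bandyopadhyay (2025), hereafter BNB, remove Gaussianity with a *hybrid frequency domain bootstrap* (HFDB), in which subsampling supplies the fourth-order part of the variance. Their construction builds on Meyer, Paparoditis and Kreiss (2020) and Yu, Kaiser and Nordman (2023). It requires summable covariances and fourth cumulants, and they cover Markov random fields through Dobrushin's uniqueness condition. One of their applications is the isotropy test of Guan, Sherman and Calvin (2004).

A user of this test seldom knows that Dobrushin's condition holds, and Gierse and Fried (2026) report that its subsampling version is liberal in finite samples under strong dependence. At the critical point of the autologistic (Ising) model, covariances decay like $\|h\|^{-1/4}$ and are not even square summable. This suggests a question: *for which weight functions does the HFDB remain valid in isotropic Markov models, however strong the dependence?*

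The answer is the class of *symmetry contrasts*, which compare lags or frequencies related by a symmetry of the lattice. Such a contrast splits into two parts, each of which changes sign under two perpendicular reflections. Reflection positivity then makes neighbouring block sums negatively correlated, so that their variance cannot build up. For every other smooth weight function, we construct a Markov field on which the HFDB fails for all admissible block sizes.

We close with the nearest earlier work.

- Pickard (1976, 1977) obtained limit laws for nearest-neighbour Ising correlations from the exact solution of that model.
- Guyon and Künsch (1992) and Comets and Janžura (1998) proved central limit theorems irrespective of phase transitions. Their summands must be conditionally centred, which sample covariances are not.
- Other general limit theorems assume finite susceptibility (Newman, 1980) or cumulant bounds (Coppini and Ruszel, 2026). That of Björklund (2026) needs neither, but holds at almost every frequency and gives no information on plain sums.
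- Our guiding idea comes from De Masi, Ferrari, Goldstein and Wick (1989), who extended Kipnis and Varadhan (1986): antisymmetric functionals of a reversible ergodic Markov process are asymptotically normal with no mixing rate. We exploit antisymmetry in two directions at once.
- The Hilbert space construction we use is standard (Fröhlich, Israel, Lieb and Simon, 1978), and (S3) below is a moment analogue of the infrared bound of Fröhlich, Simon and Spencer (1976). Reflection positivity has also been used recently to study rotational invariance of correlation functions (Qiu, 2026).

Section 2 treats sampling distributions, Section 3 subsampling, and Section 4 the HFDB and the converse. Section 5 concludes. The Appendix derives the theorems from four lemmas, which are proved in the Supplementary Material.

## 2. Distributions of Spectral Means under Strong Dependence

### 2.1 Process and sampling region

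Let $\{Z_s:s\in\mathbb Z^2\}$ be real and strictly stationary, with $EZ_0^4<\infty$ and covariance function $\gamma$. It is observed on $\mathcal D_n=\{1,\dots,n_1\}\times\{1,\dots,n_2\}$, where $n=n_1n_2\to\infty$ and $n_1/n_2\to\kappa\in(0,\infty)$.

A *mirror* is a line $s_1=c$, $s_2=c$ or $s_1\pm s_2=c$ with $c\in\mathbb Z$. A lattice isometry $g$ acts on functions of the field through $gZ_s=Z_{gs}$.

**Assumption 1** (reflection positivity). For each mirror, with reflection $\theta$, the law of $Z$ is $\theta$-invariant. Moreover, $E[\overline{\theta F}\,F]\ge0$ for every complex $F\in L^2$ depending only on one closed side of the mirror.

**Assumption 2** (pure phase). The tail field $\bigcap_d\sigma(Z_s:\|s\|\ge d)$ is trivial.

**Assumption 3** (Markov property). $Z$ is bounded. Its conditional law on any finite set, given all other sites, depends only on the nearest neighbours of that set. Also $\mathrm{Var}(Z_0\mid Z_s,s\ne0)>0$ almost surely.

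None of these assumptions imposes a rate of decorrelation.

By an *isotropic nearest-neighbour model* we mean the specification
$$P(Z_s=x\mid Z_t,\,t\ne s)\propto\exp\sum_{\|t-s\|=1}\Phi(x,Z_t),$$
where $x$ ranges over a finite set of at least two real numbers and $\Phi$ is real and symmetric. Assumptions 1–3 hold in the following two cases.

*1. The Gibbs measure is unique.* This includes the critical Ising model and the critical 3- and 4-state Potts models (Duminil-Copin, Sidoravicius and Tassion, 2017).

*2. The model is attractive and $Z$ follows its largest or smallest Gibbs measure.* This includes autologistic and autobinomial models with positive dependence, at all parameter values.

In both cases the measure is stationary and tail trivial. It is also the limit, along any exhausting sequence, of finite-volume measures with a constant boundary condition (Georgii, 2011). Choose the volumes symmetric about a given mirror. No edge joins the two open sides, so given the values on the mirror they are independent mirror images in law. Hence $E[\overline{\theta F}F]=E|E[F\mid\text{mirror}]|^2\ge0$, and this passes to the limit. The argument is that of Fröhlich et al. (1978).

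### 2.2 Symmetry contrasts

Throughout, weight functions are even and smooth, in the sense that
$$\psi(\omega)=\sum_{h\in\mathbb Z^2}a_h\cos(h^\top\omega),\qquad a_h=a_{-h}\in\mathbb R,\qquad\sum_h\|h\|^2|a_h|<\infty .$$
The spectral mean is $M(\psi)=\sum_ha_h\gamma(h)$. Put $\|\psi\|_*=\sum_h\|h\||a_h|$.

Let $\mathbb G$ be the group of the eight lattice symmetries fixing the origin. We call $\psi$ a *symmetry contrast* if $\sum_{g\in\mathbb G}\psi\circ g=0$. Equivalently, the $a_h$ sum to zero on every $\mathbb G$-orbit. Then $M(\psi)=0$ under Assumption 1.

*Examples.* The isotropy test in BNB uses $\psi=2\cos\omega_1-2\cos\omega_2$. The comparison of lags $(1,1)$ and $(1,-1)$ is another symmetry contrast, as is any difference $\chi-\chi\circ g$ of smooth even weights. A single covariance is not one, nor is the comparison of the equally long lags $(5,0)$ and $(3,4)$.

### 2.3 Statistics and their sampling distributions

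Let $I_n(\omega)=(2\pi)^{-2}n^{-1}|\sum_{s\in\mathcal D_n}Z_se^{-is^\top\omega}|^2$. Summing over the nonzero Fourier frequencies $\omega_j\in(-\pi,\pi]^2$, set
$$\widehat M_n(\psi)=(2\pi)^2n^{-1}\sum_j\psi(\omega_j)I_n(\omega_j),\qquad H_n(\psi)=n^{1/2}\{\widehat M_n(\psi)-M(\psi)\}.$$
We write $\Rightarrow_2$ for convergence in distribution together with second moments.

**Theorem 2.1.** *Let $\psi$ be a symmetry contrast and suppose Assumption 1.*

*(a) For every $n$, $\|H_n(\psi)\|_2\le C\|\psi\|_*\|Z_0\|_4^2$. If $|Z_0|\le1$, then*
$$P\{|H_n(\psi)|>x\|\psi\|_*\}\le Ce^{-x/C},\qquad x>0.$$
*The constant $C$ depends only on an upper bound for $\max(n_1/n_2,n_2/n_1)$.*

*(b) If Assumption 2 also holds, then $H_n(\psi)\Rightarrow_2N(B,\sigma^2)$. Here $\sigma^2<\infty$ does not depend on $\kappa$, and*
$$B=(\kappa^{1/2}-\kappa^{-1/2})\sum_ha_h|h_1|\gamma(h).$$

*(c) Under Assumptions 1–3, $\sigma^2>0$ whenever $\psi\neq0$.*

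**Remark 1.** The shift $B$ is the edge effect of Guyon (1982). It vanishes on square regions. On other regions it can be nonzero even under weak dependence, and then the centred limit assumed by BNB does not hold.

## 3. Subsampling of Symmetry Contrasts

### 3.1 The estimators

Consider all $L$ blocks of size $b_1\times b_2$ in $\mathcal D_n$. With $b=b_1b_2$, assume
$$b\to\infty,\qquad b/n\to0,\qquad b_1/b_2\to\kappa.\tag{1}$$
Let $I^{(\ell)}$ and $\widehat M^{(\ell)}$ be the periodogram and spectral average of block $\ell$, and let $\widetilde I$ and $\widetilde M$ be their averages over $\ell$. The variance estimators of BNB are
$$\widehat\sigma_n^2=\frac bL\sum_\ell(\widehat M^{(\ell)}-\widetilde M)^2,\qquad
\widehat\sigma_{1,n}^2=\frac{2(2\pi)^4}{bL}\sum_{j,\ell}\psi^2(\omega_{j,b})\{I^{(\ell)}(\omega_{j,b})-\widetilde I(\omega_{j,b})\}^2,$$
and $\widehat\sigma^2_{2,n}=\widehat\sigma_n^2-\widehat\sigma^2_{1,n}$. Here $\omega_{j,b}$ runs over the nonzero Fourier frequencies of a block. Their bias adjustment is $\widehat B=b^{1/2}(\widetilde M-\widehat M_n)$.

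### 3.2 Consistency

**Theorem 3.1.** *Let $\psi\ne0$ be a symmetry contrast, and suppose Assumptions 1–2 and (1).*

*(a) The empirical law of the $b^{1/2}\widehat M^{(\ell)}$ converges weakly, in probability, to $N(B,\sigma^2)$. Moreover $\widehat\sigma_n^2\to_P\sigma^2$ and $\widehat B\to_PB$.*

*(b) If Assumption 3 also holds, then $Z$ has a spectral density $f$, and*
$$\widehat\sigma_{1,n}^2\to_P\sigma_1^2:=8\pi^2\int_{[-\pi,\pi]^2}\psi^2f^2\in(0,\infty).$$

## 4. The Hybrid Bootstrap at a Phase Transition

Let $\widehat f(\omega_j)=\sum_k\lambda_kI_n(\omega_j-\omega_k)$, where $\omega_k$ runs over all Fourier frequencies and $I_n(0)$ is replaced by zero. The weights are nonnegative and symmetric, sum to one, and satisfy
$$\max_k\lambda_k\to0,\qquad\sum_k\lambda_k\|\omega_k\|\to0,\qquad\sup_{n,k}n\lambda_k\|\omega_k\|^2<\infty.\tag{2}$$
A Gaussian kernel with bandwidth $\delta\to0$ and $n\delta^2\to\infty$ qualifies.

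Draw standard exponential variables $U_j^*$, independent apart from the constraint $U^*_{-j}=U_j^*$. The HFDB statistic $H_n^*$ is defined by
$$Q^*=\frac{(2\pi)^2}{n^{1/2}}\sum_j\psi(\omega_j)\widehat f(\omega_j)(U_j^*-1),\qquad
H_n^*=\Big\{\frac{(\mathrm{Var}_*Q^*+\widehat\sigma^2_{2,n})_+}{\mathrm{Var}_*Q^*}\Big\}^{1/2}Q^*,$$
with $H_n^*=0$ if $\mathrm{Var}_*Q^*=0$. Its error after bias adjustment is
$$d_n=\sup_x\big|P_*(H_n^*+\widehat B\le x)-P(H_n(\psi)\le x)\big|.$$

**Theorem 4.1.** *Let $\psi\ne0$ be a symmetry contrast. Under Assumptions 1–3, (1) and (2), we have $\mathrm{Var}_*H_n^*\to_P\sigma^2$ and $d_n\to_P0$.*

No other smooth weight function has this property.

**Theorem 4.2.** *Suppose that $\psi$ is not a symmetry contrast. There are an isotropic nearest-neighbour model, with a unique Gibbs measure and exponentially decaying covariances, and a constant $c>0$ such that*
$$\inf_xP\{|H_n(\psi)-x|>cn^{7/16}\}\ge c\quad\text{for all large }n.$$
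*For this model, $P(d_n\ge c/3)\to1$ for all blocks and kernels satisfying (1) and (2).*

### 4.1 Consequences for isotropy tests

By Theorem 4.1, the HFDB test of $M(\psi)=0$ has asymptotically exact level in every phase satisfying Assumptions 1–3. By dominated convergence, the same is true of any mixture of such phases.

Every Gibbs measure of an isotropic autologistic model with positive dependence is a mixture of the largest and smallest ones (Aizenman, 1980; Higuchi, 1981; see Friedli and Velenik, 2017, Ch. 3). The test is therefore valid for *all* parameter values and *all* Gibbs measures of that model. On a non-square region, the bias adjustment should be used with blocks of the same shape as the region, as in (1).

## 5. Concluding Remarks

A phase transition can invalidate frequency domain resampling even when the covariance function looks harmless. Among smooth weight functions, symmetry contrasts are exactly those that are protected.

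The argument is planar, since a contrast is odd in only two perpendicular directions. We have not shown that every stationary Gibbs measure of every isotropic model is reflection positive. Only Theorem 2.1(a) is uniform over models, and we have not studied how quickly the limits are approached near a critical point.

## Appendix

A *slab* is a closed strip between two parallel mirrors whose midline is also a mirror. A real $Y\in L^2$ is *odd* on a slab if it depends only on sites of the slab and reflection in the midline sends it to $-Y$.

A real $\xi\in L^2$ has *range* $r\in\{1,2,\dots\}$ if it depends only on sites with $|s_1|+|s_2|\le r$. It is *balanced* if it has finite range, is invariant under $s\mapsto-s$, and satisfies $\sum_{g\in\mathbb G}g\xi=0$. Its translate by $s$ is $\xi_s$.

Convergence $\Rightarrow_2$ is convergence in the quadratic Wasserstein metric. This gives the following approximation principle.

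**(A)** Suppose that, for each $\epsilon>0$, a sequence of random vectors is eventually within $\epsilon$ in $L^2$ of a sequence with a normal $\Rightarrow_2$ limit. Then it has a normal $\Rightarrow_2$ limit, namely the limit of those normal laws.

**Lemma 1.** *Suppose Assumption 1. In (ii) and (iii), fix a slab and let $\tau$ be the perpendicular translation by its width.*

*(i) If $F\in L^2$ depends on one closed side of a mirror and $\mathcal F_-$ is generated by the other, then*
$$\|E[F\mid\mathcal F_-]-EF\|_2^2\le E[\overline{\theta F}F]-|EF|^2.$$

*(ii) If $Y$ is odd, then $E[Y\tau^kY]\le0$ for $k\ge1$, and $\Delta(Y):=-2\sum_{k\ge1}E[Y\tau^kY]\le EY^2$. For odd $Y_0,\dots,Y_{m-1}$,*
$$\Big\|\sum_j\tau^jY_j\Big\|_2^2\le2\sum_j\|Y_j\|_2^2,\qquad E\exp\sum_j\tau^jY_j\le\exp\Big(2\sum_j\|Y_j\|_\infty^2\Big).$$

*(iii) Let $Y_N$ be odd, with $Y_N^2$ uniformly integrable, $EY_N^2\to v$, and*
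$$\lim_{k\to\infty}\limsup_N\Big\|k^{-1}\sum_{i<k}\tau^iY_N^2-v\Big\|_1=0.$$
*Then for any $m=m_N\to\infty$ and real $x$,*
$$\limsup_N\Big|E\exp\Big(ixm^{-1/2}\sum_{j<m}\tau^jY_N\Big)-e^{-x^2v/2}\Big|\le x^2\limsup_N\{v\Delta(Y_N)\}^{1/2}.$$

**Lemma 2.** *Suppose Assumption 1, and let $\xi$ be balanced with range $r$. For finitely supported real weights,*
$$\Big\|\sum_sw_s\xi_s\Big\|_2\le8r\|\xi\|_2\Big(\sum_sw_s^2\Big)^{1/2}.$$
*If $|w_s|\le1$ and $w$ is supported in an $N\times N$ square, then $\|\sum_sw_s\xi_s\|_p\le CprN\|\xi\|_\infty$ for all $p\ge1$, with $C$ absolute.*

**Lemma 3.** *Suppose Assumptions 1–2, and put $S_N(\xi,R)=N^{-1}\sum_{s\in NR}\xi_s$. Let $\xi^1,\dots,\xi^k$ be balanced, and let $R_1,\dots,R_k\subset\mathbb R^2$ be axis-parallel rectangles with disjoint interiors. As $N\to\infty$, the vector $(S_N(\xi^i,R_i))_i$ has a $\Rightarrow_2$ limit with independent $N(0,|R_i|\sigma^2(\xi^i))$ coordinates. Here $|R_i|$ is the area, and $\sigma^2(\xi^i)$ does not depend on the rectangle.*

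**Lemma 4.** *Under the conditions of Theorem 4.1, $Z$ has a spectral density $f$ and $0<\sigma_1^2<\infty$. Both $\widehat\sigma^2_{1,n}$ and $\mathrm{Var}_*Q^*$ converge in probability to $\sigma_1^2$. Moreover, $\sup_{n,j}\|\psi(\omega_j)\widehat f(\omega_j)\|_4<\infty$.*

### Proof of Theorem 2.1

Let $\oplus$ denote addition modulo $(n_1,n_2)$ in $\mathcal D_n$. For any $\psi$, orthogonality of characters gives
$$n\widehat M_n(\psi)=\sum_ha_h\sum_{s\in\mathcal D_n}Z_sZ_{s\oplus h}-\psi(0)\,n\bar Z^2.\tag{3}$$
A symmetry contrast has $\psi(0)=a_0=0$. If it is also a trigonometric polynomial, then $\xi=\sum_ha_hZ_0Z_h$ is balanced, and
$$H_n(\psi)=n^{-1/2}\sum_{s\in\mathcal D_n}\xi_s+n^{-1/2}\sum_ha_h\sum_{s\in\partial_h}(Z_sZ_{s\oplus h}-Z_sZ_{s+h}).\tag{4}$$
Here $\partial_h=\{s\in\mathcal D_n:s+h\notin\mathcal D_n\}$. Its size is at most $|h_1|n_2+|h_2|n_1$, with equality up to $O(1)$ for fixed $h$.

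(a) Apply (4) and Lemma 2 to the part of $\psi$ on each orbit. Bound the boundary sum by the triangle inequality, and sum over orbits. This gives the $L^2$ bound. If $|Z_0|\le1$, it also gives $\|H_n\|_p\le Cp\|\psi\|_*$ for all $p\geq1$, which implies the tail bound.

(b) Truncating $a$ to $\|h\|\le R$ preserves symmetry contrasts. By (a) and (A), we may therefore take $\psi$ to be a polynomial. Adding a constant to $Z$ does not change $\widehat M_n$, so let $EZ_0=0$. By Lemmas 2 and 3, the first term of (4) has $\Rightarrow_2$ limit $N(0,\sigma^2(\xi))$.

Assumption 2 and reverse martingale convergence give two facts. First, $\mathrm{Cov}(Z_sZ_{s+h},Z_tZ_{t+h})\to0$ as $\|s-t\|\to\infty$. Second,
$$e_d:=\|E[Z_0\mid Z_t,\|t\|\ge d]\|_4\to0\qquad(d\to\infty).$$
Fix $d$. For all but $O(n^{1/2})$ pairs $s,t\in\partial_h$, the site $s$ is at distance at least $d$ from $s\oplus h$, $t$ and $t\oplus h$. For these pairs, $|E Z_sZ_{s\oplus h}Z_tZ_{t\oplus h}|\le e_d\|Z_0\|_4^3$. It follows that the second term of (4) converges in $L^2$ to
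$$-\sum_ha_h\gamma(h)\big(|h_1|\kappa^{-1/2}+|h_2|\kappa^{1/2}\big).$$
This equals $B$, because $\gamma(h)(|h_1|+|h_2|)$ is constant on orbits.

(c) Fix $K\ge2$ and condition on all sites outside $K\mathbb Z^2$. The remaining variables are then independent. Let $\mu_t$ and $v_t$ be the conditional mean and variance of $Z_t$. The variable $v_0>0$ does not depend on $K$.

The variance of a function of independent variables is at least the sum of the variances of its one-variable projections. For polynomial $\psi$, the projection of $\sum_{t\in\mathcal D_n}\xi_t$ on $Z_s$ has slope $2\sum_ha_h\mu_{s+h}$ whenever $s\in K\mathbb Z^2$ lies well inside $\mathcal D_n$. Hence
$$\sigma^2\ge4K^{-2}E\Big[v_0\Big(\sum_ha_h\mu_h\Big)^2\Big].$$
By truncation this holds for every symmetry contrast. As $K\to\infty$, $\sum_ha_h\mu_h\to\sum_ha_hZ_h$ uniformly. The limit is not almost surely zero, since no $Z_h$ is determined by the other sites. So the bound is positive for large $K$. ∎

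### Proof of Theorem 3.1

Part (b) is contained in Lemma 4. For (a), we show that the empirical law converges in probability in the quadratic Wasserstein metric. The claims on $\widehat\sigma_n^2$ and $\widehat B$ then follow, since $b^{1/2}\widehat M_n=(b/n)^{1/2}H_n\to_P0$.

By Theorem 2.1(a), applied to the blocks, it suffices to treat polynomial $\psi$. Let $r$ be the range of $\xi$, and let $G_\ell=b^{-1/2}\sum\xi_s$, summed over block $\ell$. The previous proof gives $\|b^{1/2}\widehat M^{(\ell)}-G_\ell-B\|_2\to0$, uniformly in $\ell$ by stationarity.

Let $\varphi$ be real, bounded and continuous. Let $\theta$ be the reflection in a mirror at distance $r$ outside one side of block $\ell$. Then $\theta G_\ell$ is a normalised sum of a balanced variable over the reflected block. Lemmas 2 and 3 give $\mathrm{Cov}(\varphi(G_\ell),\varphi(\theta G_\ell))\to0$.

By Lemma 1(i), $\mathrm{Cov}(\varphi(G_\ell),\varphi(G_{\ell'}))\to0$ uniformly over blocks separated horizontally or vertically by at least $2r$. The other pairs form a fraction $O(b/n)$. Hence $L^{-1}\sum_\ell\varphi(G_\ell)$ converges in $L^2$ to the $N(0,\sigma^2)$ expectation of $\varphi$. Since the $G_\ell^2$ are uniformly integrable, the convergence extends in $L^1$ to $\varphi(x)=x^2$. ∎

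### Proof of Theorem 4.1

Theorems 2.1(c) and 3.1 and Lemma 4 give $\mathrm{Var}_*Q^*+\widehat\sigma^2_{2,n}\to_P\sigma^2>0$ and $\mathrm{Var}_*Q^*\to_P\sigma_1^2>0$.

Given the data, $Q^*$ is a sum of independent centred terms, one for each pair $\{j,-j\}$. Their third absolute moments sum to at most
$$Cn^{-3/2}\sum_j|\psi(\omega_j)\widehat f(\omega_j)|^3=O_P(n^{-1/2}).$$
By the Berry–Esseen inequality and $\widehat B\to_PB$, the bootstrap distribution function of $H_n^*+\widehat B$ converges uniformly, in probability, to that of $N(B,\sigma^2)$. Theorem 2.1(b) and Pólya's theorem finish the proof. ∎

### Proof of Theorem 4.2

We use the following facts about the zero-field Ising model (Georgii, 2011; Friedli and Velenik, 2017).

- For small inverse temperature $\beta>0$, the Gibbs measure is unique. Covariances of functions of boundedly many spins decay exponentially in the distance between their supports. The two-point functions $\gamma_\beta(h)$ are positive and are analytic on a common interval around $\beta=0$, with leading term $\binom{|h_1|+|h_2|}{|h_1|}\beta^{|h_1|+|h_2|}$.
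- At the critical point the Gibbs measure is unique. Its spins $\varepsilon_s$ satisfy $E\varepsilon_0\varepsilon_h\asymp\|h\|^{-1/4}$ (McCoy and Wu, 1973). Each four-point function is at most the sum of its three pairings (Lebowitz, 1974).

*Construction.* The leading term of $\gamma_\beta(h)$ determines the orbit of $h$. Avoiding countably many values, we can therefore fix a small $\beta$ for which $\gamma_\beta$ takes distinct values on distinct orbits. Since $\psi$ is not a symmetry contrast, the signed measure $\sum_ha_h\delta_{\gamma_\beta(h)}$ on $(0,1]$ is nonzero. By the Weierstrass theorem, $\sum_ha_h\gamma_\beta(h)^k\ne0$ for some $k\ge1$.

Let $\eta_s\in\{\pm1\}^k$ consist of $k$ independent Ising fields at this $\beta$. Perturb the product of the $k$ coordinates slightly, to an injective function $y$ that sums to zero over $\{\pm1\}^k$. Then $Y_s=y(\eta_s)$ has mean zero. For a small enough perturbation, its covariance function satisfies
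$$m:=\sum_ha_h\gamma_Y(h)\ne0.$$

Let $\varepsilon$ be an independent critical Ising field, and put $Z_s=(2+\varepsilon_s)Y_s$. Since $|y|$ is close to one, $Z_s$ determines $(\varepsilon_s,\eta_s)$. Thus $Z$ is an isotropic nearest-neighbour model. Its Gibbs measure is unique because that of each factor is unique. Also $|\gamma|\le9|\gamma_Y|$ decays exponentially.

*Size of the statistic.* Conditioning on $\varepsilon$ and using the exponential decay for $Y$, we get $\sup_{n,\omega}EI_n(\omega)^2<\infty$. The same decay gives $\sup_h\sum_t|\mathrm{Cov}(Y_0Y_h,Y_tY_{t+h})|<\infty$. So (3) yields
$$n\widehat M_n(\psi)=\sum_ha_h\gamma_Y(h)\sum_{s\in\mathcal D_n}(2+\varepsilon_s)(2+\varepsilon_{s+h})+O_{L^2}(n^{1/2}).\tag{5}$$

Let $H_n'$ be $H_n$ with $\varepsilon$ replaced by $-\varepsilon$, which has the same law. With $T_n=\sum_{s\in\mathcal D_n}\varepsilon_s$, (5) gives
$$H_n-H_n'=8mn^{-1/2}T_n+O_P(1).$$
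We have $ET_n^2\asymp n^{15/8}$ and $ET_n^4\le3(ET_n^2)^2$. By the Paley–Zygmund inequality, $P(|H_n-H_n'|>2cn^{7/16})\ge2c$ for some $c>0$ and all large $n$. The first claim follows.

*Size of the bootstrap.* Lebowitz's inequality gives $\mathrm{Var}(\sum_{s\in\mathcal D_n}\varepsilon_s\varepsilon_{s+h})\le Cn^{15/8}$ uniformly in $h$. Applying (5) to a block, we obtain
$$E\widehat\sigma_n^2\le b\,\mathrm{Var}\,\widehat M^{(1)}\le Cb^{7/8}.$$
By Jensen's inequality, $\mathrm{Var}_*Q^*\le Cn^{-1}\sum_jI_n(\omega_j)^2=O_P(1)$. Since $\widehat\sigma^2_{1,n}\ge0$, it follows that $\mathrm{Var}_*H_n^*=O_P(b^{7/8})=o_P(n^{7/8})$.

The bootstrap law therefore gives mass $1-o_P(1)$ to the interval $\widehat B\pm cn^{7/16}$. The true law gives it mass at most $1-c$. Hence $d_n\ge c/2-o_P(1)$. ∎

## Supplementary Material: Proofs of the Lemmas

### S1. Proof of Lemma 1

On square-integrable functions of one closed half-plane, $\langle F,F'\rangle=E[\overline{\theta F}F']$ is a nonnegative Hermitian form. Its seminorm satisfies $\|F\|_\theta\le\|F\|_2$.

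(i) For $\mathcal F_-$-measurable $G$, we have $|E\bar GF|=|\langle\theta G,F\rangle|\le\|G\|_2\|F\|_\theta$. Apply this to $F-EF$.

(ii) Take the half-plane formed by the slab and its images under $\tau,\tau^2,\dots$. The reflection in the midline is $\vartheta=\tau\theta$. For bounded $G$ depending on the slab, define $\widehat GF=G\,\tau F$. Stationarity and $\tau^{-1}\theta=\theta\tau$ show that the adjoint of $\widehat G$ is the operator associated with $\overline{\vartheta G}$.

With $P=\widehat G^*\widehat G$, repeated use of Cauchy–Schwarz gives
$$\|PF\|_\theta\le\|F\|_\theta^{1-2^{-k}}\|P^{2^k}F\|_2^{2^{-k}}\le\|G\|_\infty^2\,\|F\|_\theta^{1-2^{-k}}\|F\|_2^{2^{-k}}.$$
Letting $k\to\infty$, we see that $\widehat G$ acts on the Hilbert space defined by the form, with norm at most $\|G\|_\infty$. In particular, $T=\widehat1$ is a self-adjoint contraction. Reflection positivity in the midline, applied to $\tau F$, shows that $T\ge0$.

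For odd $Y$ we have $\tau^{-1}Y=-\theta Y$. Hence, for odd $Y,Y'$ and $k\ge1$,
$$E[Y\tau^kY']=-\langle Y,T^{k-1}Y'\rangle.\tag{S1}$$
So $E[Y\tau^kY]\le0$, and $m^{-1}E(\sum_{j<m}\tau^jY)^2$ decreases to $EY^2-\Delta(Y)$. This limit is nonnegative, and
$$\Delta(Y)=2\sum_{k\ge0}\langle Y,T^kY\rangle.$$
Since $2|\langle Y,T^kY'\rangle|\le\langle Y,T^kY\rangle+\langle Y',T^kY'\rangle$, (S1) gives
$$\Big\|\sum_j\tau^jY_j\Big\|_2^2\le\sum_j\{EY_j^2+\Delta(Y_j)\}\le2\sum_jEY_j^2.$$

Now let $y=\|Y\|_\infty\le1$. The operator $A=\widehat Y$ is skew-adjoint, so $\mathrm{Re}\langle F,AF\rangle=0$. For $\|F\|_\theta=1$,
$$\|(T+A)F\|_\theta^2=\|TF\|_\theta^2+2\,\mathrm{Re}\langle(T-1)F,AF\rangle+\|AF\|_\theta^2\le\|TF\|_\theta^2+\|(1-T)F\|_\theta^2+2y^2.$$
The right side is at most $1+2y^2$, because $0\le T\le1$. As $|e^Y-1-Y|\le y^2$, we get $\|\widehat{e^Y}\|\le1+2y^2\le e^{2y^2}$. For $y>1$ the bound $\|\widehat{e^Y}\|\le e^y\le e^{2y^2}$ is immediate. The exponential inequality now follows from
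$$E\exp\sum_j\tau^jY_j=\big\langle1,\widehat{e^{Y_0}}\cdots\widehat{e^{Y_{m-1}}}1\big\rangle.$$

(iii) Write $Y=Y_N$ and $v_N=EY^2$. By oddness, $T_t=\widehat{e^{itY}}$ is a self-adjoint contraction for every real $t$. Fix $t$. Put $F_j=T_t^j1$, a function of modulus one, and $\phi_j=\langle1,F_j\rangle=EF_j$.

The function $g(z)=\langle F_j,(1-T_z)F_j\rangle$ is nonnegative, and $|g''|\le v_N$. By the spectral theorem,
$$g(t)\le\langle1,(1-T_t)1\rangle=1-E\cos tY\le t^2v_N/2.$$
Taking a second difference, we obtain
$$\langle F_j,(1-T)F_j\rangle=g(0)\le2g(t)-g(2t)+t^2v_N\le2t^2v_N.\tag{S2}$$

For $0<z<1$, Cauchy–Schwarz gives $|\langle Y,F_j\rangle|^2\le\langle Y,(1-zT)^{-1}Y\rangle\langle F_j,(1-zT)F_j\rangle$. Also $(1-T^i)^2\le i(1-T)$. Letting $z\uparrow1$ and using (S2), we find
$$|\langle Y,F_j\rangle|\le|t|\{v_N\Delta(Y)\}^{1/2},\qquad\|F_j-T^iF_j\|_\theta\le|t|(2iv_N)^{1/2}.$$

For $\Lambda>0$, put $q=\min(Y^2,\Lambda^2)$ and $u_\Lambda=E[Y^2;|Y|>\Lambda]$. Taylor's formula gives
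$$\|e^{itY}-1-itY+t^2q/2\|_1\le t^2(|t|\Lambda^3+u_\Lambda).$$
Since $T$ is self-adjoint, $\langle q,F_j\rangle$ differs from $\langle k^{-1}\sum_{i<k}\tau^iq,F_j\rangle$ by at most $\Lambda^2|t|(2kv_N)^{1/2}$.

Now use $\phi_{j+1}-\phi_j=\langle e^{itY}-1,F_j\rangle$ and $|\langle G,F_j\rangle|\le\|G\|_1$. They show that $|\phi_{j+1}-(1-t^2v/2)\phi_j|$ is at most $t^2$ times
$$\{v_N\Delta(Y)\}^{1/2}+\Big\|k^{-1}\sum_{i<k}\tau^iY^2-v\Big\|_1+2u_\Lambda+|t|\{\Lambda^3+\Lambda^2(kv_N)^{1/2}\}.$$
Take $t=xm^{-1/2}$ and iterate $m$ times. Then let $N$, $k$ and $\Lambda$ tend to infinity, in that order. ∎

### S2. Proof of Lemma 2

The *axis frame* has coordinates $(u,v)=(s_1,s_2)$, and the *diagonal frame* has coordinates $(u,v)=(s_1+s_2,s_1-s_2)$. A real $L^2$ variable of finite range is *doubly odd* in a frame if it changes sign under each of $u\mapsto-u$ and $v\mapsto-v$.

Let $\theta_0$ be the reflection in a coordinate axis, and put
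$$\xi'=(\xi-\theta_0\xi)/2,\qquad\xi''=(\xi+\theta_0\xi)/2.$$
The group $\mathbb G/\{\pm1\}$ is abelian of order four, generated by an axis reflection and a diagonal reflection. Hence $\xi'$ is doubly odd in the axis frame. Because $\xi$ is balanced, $\xi''$ is doubly odd in the diagonal frame, and it is even under both axis reflections. We may bound the two parts separately.

Split the sites into at most $4r^2$ classes according to $(u,v)$ modulo $2r$. Within a class, the translates of a doubly odd variable occupy the cells of a square grid. Each is odd on its $v$-slab, and each weighted column sum is odd on its $u$-slab. Two applications of Lemma 1(ii) bound the second moment of the class sum by $4\|\xi\|_2^2\sum_{\rm class}w_s^2$. Summing over the classes and the two parts proves the first bound.

For the second bound, let $\|\xi\|_\infty=1$ and $r\le N$; the case $r>N$ is trivial. A class fits in an $m\times m$ array with $m\le CN/r$. Let $Y_a$ be $m^{-1/2}$ times the sum over column $a$. By Lemma 1(ii), $P(|Y_a|>x)\le2e^{-x^2/8}$.

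For $x\ge1$, split each $Y_a$ according to whether $|Y_a|\le\sqrt x$. Both pieces are odd. Apply the exponential bound of Lemma 1(ii) to the bounded pieces and its $L^2$ bound to the others:
$$P\Big(\Big|m^{-1/2}\sum_aY_a\Big|>2x\Big)\le2e^{-x/8}+2x^{-2}\max_aE[Y_a^2;|Y_a|>\sqrt x]\le Ce^{-x/8}.$$
Each class sum therefore has $L^p$ norm at most $Cpm$. Summing over classes gives $CprN$. ∎

### S3. Proof of Lemma 3

By Assumption 2, every nonzero translation is ergodic. By Lemma 2, adding or deleting $o(N^2)$ terms changes $S_N$ by $o(1)$ in $L^2$. We use this freely to move edges onto mirrors and to delete terms whose supports cross them.

*Step 1: one direction.* Let $Y$ be odd on a slab. Then $Y^{(K)}=K^{-1/2}\sum_{j<K}\tau^jY$ is odd on a slab $K$ times as wide. Its variance $v_K$ decreases to a limit $v_\infty$, and $\Delta(Y^{(K)})=v_K-v_\infty$. By the ergodic theorem, Lemma 1(iii) applies to the constant sequence $Y^{(K)}$. Letting $K\to\infty$ gives
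$$m^{-1/2}\sum_{j<m}\tau^jY\Rightarrow_2N(0,v_\infty).$$

*Step 2: two directions.* Take a doubly odd variable supported in the cell $|u|,|v|\le r$. Let $S(k,l)$ be the sum of its translates over a $k\times l$ array of adjacent cells. By Lemma 1(ii), $V(k,l)=ES(k,l)^2/(kl)$ is nonincreasing in each argument. Call its infimum $V_\infty$.

Fix $K$. Put $Y_l=(Kl)^{-1/2}S(K,l)$, and let $\tau$ translate by $K$ cells in the $u$-direction. Apply Step 1 in the $v$-direction to linear combinations of the $\tau^iY_l$. As $l\to\infty$, the finite-dimensional laws of $(\tau^iY_l)_i$ then have $\Rightarrow_2$ limits forming a stationary Gaussian sequence. Its covariances are absolutely summable by Lemma 1(ii), so its squares obey the law of large numbers.

Thus Lemma 1(iii) applies to $Y_l$, with $v=V(K,\infty)$ and $\limsup_l\Delta(Y_l)\le V(K,\infty)-V_\infty$. Letting $K\to\infty$ gives
$$(kl)^{-1/2}S(k,l)\Rightarrow_2N(0,V_\infty)\qquad\text{as }k,l\to\infty.$$

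Now let $\xi$ be doubly odd with range $r$. Apply this result to $\sum\xi_s$, summed over $|u(s)|,|v(s)|\le r'-r$, in cells of half-width $r'$. The omitted sites have density $O(r/r')$. Letting $r'\to\infty$, Lemma 2 and (A) give $S_N(\xi,R)\Rightarrow_2N(0,|R|\sigma^2(\xi))$ for every rectangle $R$ aligned with the frame.

*Step 3: independence within a frame.* Let $F=\exp\{iS_N(\xi,R)\}$, and let $\theta$ reflect in a side of $NR$. By oddness, $\overline{\theta F}F$ is the same exponential for the doubled rectangle. Step 2 gives $E[\overline{\theta F}F]-|EF|^2\to0$. By Lemma 1(i), $F$ is asymptotically independent of the opposite half-plane.

By induction, the sums over a column of rectangles have independent normal limits. Each rectangle may carry its own doubly odd variable.

Next let $F$ be the product of the exponentials over such a column, and reflect in a long side of the column. Then $\overline{\theta F}F$ is the product over a column of doubled rectangles, so the same argument applies. Induction over columns gives independence for a whole grid. By Lemma 2 and (A), the conclusion extends to disjoint rectangles of any orientation.

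*Step 4: combining the frames.* By approximation, rescaling and the Cramér–Wold device, it suffices to treat $X_N=\sum_QS_N(\xi^Q,Q)$. Here $Q$ runs over a finite array of axis-parallel unit squares, and each $\xi^Q$ is balanced.

Cut the array into vertical slabs of width $1/m$. Write the contribution of slab $j$ as $Y_j=Y_j'+Y_j''$, following the decomposition in S2. For fixed $m$, Step 3 shows that the $Y_j'$ have independent normal limits. Their variances are $O(1/m)$ and sum to $v'=\sum_Q\sigma^2((\xi^Q)')$. The same holds for the $Y_j''$, with a sum $v''$.

Let $\theta$ reflect in the left edge of slab $j$, and let $\mathcal F_{j-1}$ be generated by the half-plane to its left. Step 3 also gives $E[Y_j'\,\theta Y_j']\to0$ and $E[Y_j''\,\theta Y_j'']\to0$. By Lemma 1(i), $E[Y_j\mid\mathcal F_{j-1}]\to0$ in $L^2$.

Under reflection in the midline of its slab, $Y_j'$ is odd and $Y_j''$ is even. If $g$ denotes truncation at $\pm1$, then $g(Y_j')g(Y_j'')$ is odd. Lemma 1(ii) gives
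$$\limsup_N\Big\|\sum_jg(Y_j')g(Y_j'')\Big\|_2^2\le2\limsup_N\sum_j\|g(Y_j')\|_4^2\|g(Y_j'')\|_4^2=O(1/m).$$

Now let $m=m_N\to\infty$ slowly. Then $\max_j(|Y_j'|+|Y_j''|)\to_P0$, so $\sum_jY_j'Y_j''\to_P0$. The martingale differences $\zeta_j=Y_j-E[Y_j\mid\mathcal F_{j-1}]$ therefore satisfy
$$X_N-\sum_j\zeta_j\to_P0,\qquad\max_j|\zeta_j|\to_P0,\qquad\sum_j\zeta_j^2\to_Pv'+v'',\qquad\sum_jE\zeta_j^2=O(1).$$
The last three conditions imply that $\sum_j\zeta_j$ converges in law to $N(0,v'+v'')$ (McLeish, 1974, Theorem 2.3). Second moments converge as well, since the two parts of $X_N$ have uniformly integrable squares. The lemma follows, with $\sigma^2(\xi)=\sigma^2(\xi')+\sigma^2(\xi'')$. ∎

### S4. Proof of Lemma 4

Assume $EZ_0=0$. Let $D$ be either $\mathcal D_n$ or a block, and put
$$J(\omega)=(2\pi)^{-1}|D|^{-1/2}\sum_{s\in D}Z_se^{-is^\top\omega},\qquad I=|J|^2.$$

*Step 1: a uniform moment bound.* Let $\rho(\omega)$ be the distance from $\omega$ to $\{(0,0),(\pi,\pi)\}+2\pi\mathbb Z^2$. These points are fixed by $\mathbb G$ modulo $2\pi$, so $\psi$ vanishes there. It is also even about each of them and twice continuously differentiable. Hence $|\psi|\le C\rho^2$. We claim that, for every $p$,
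$$\sup_{D,\omega}\|\rho(\omega)J(\omega)\|_p<\infty.\tag{S3}$$

The continuous function $|\cos\omega_1-\cos\omega_2|+|\sin\omega_1\sin\omega_2|$ vanishes only where $\rho=0$. For $\rho(\omega)>0$, take $r=\lceil1/\rho(\omega)\rceil$. Then $\rho(r\omega)\ge1$, because the zeros of $\rho$ form a group whose points are more than $4$ apart.

Consider the balanced variables
$$Z_{(r,0)}+Z_{(-r,0)}-Z_{(0,r)}-Z_{(0,-r)},\qquad Z_{(r,r)}+Z_{(-r,-r)}-Z_{(r,-r)}-Z_{(-r,r)}.$$
Their Fourier multipliers are $2(\cos r\omega_1-\cos r\omega_2)$ and $-4\sin r\omega_1\sin r\omega_2$. So one of them, say $\xi$, has a multiplier $\mu$ with $|\mu|$ bounded below by an absolute constant. Moreover,
$$\sum_{s\in D}\xi_se^{-is^\top\omega}=\mu\sum_{s\in D}Z_se^{-is^\top\omega}+O(r|D|^{1/2}).$$
Lemma 2, applied to real and imaginary parts, gives $\|J(\omega)\|_p\le C_pr$. This proves (S3). In particular, $\psi I$ is bounded in every $L^p$.

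Next, $|\psi(\omega_j)|\le C\{\rho^2(\omega_j-\omega_k)+\|\omega_k\|^2\}$. By (2),
$$|\psi(\omega_j)|\widehat f(\omega_j)\le C\sum_k\lambda_k(\rho^2I_n)(\omega_j-\omega_k)+Cn^{-1}\sum_kI_n(\omega_k).$$
By (S3) and Parseval's identity, this is also bounded in every $L^p$.

*Step 2: a conditionally independent approximation.* Let $\mathcal G$ be generated by the sites having a coordinate divisible by $K$. Put $X_s=Z_s-E[Z_s\mid\mathcal G]$. By Assumption 3, the restrictions of $X$ to the squares of this grid are independent given $\mathcal G$. By Assumption 2,
$$\epsilon_K^2:=K^{-2}\sum_{s\in[0,K)^2}E(Z_s-X_s)^2\to0\qquad(K\to\infty).$$

A superscript $K$ marks quantities computed from $X$. Since $J^K=J-E[J\mid\mathcal G]$, (S3) holds for $J^K$ uniformly in $K$.

For an array indexed by the Fourier frequencies of $D$, write $[x]_p=(|D|^{-1}\sum_jE|x_j|^p)^{1/p}$. Hölder's inequality gives $[x]_2\le[x]_1^{1/3}[x]_4^{2/3}$. Together with Parseval's identity, this yields
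$$[I-I^K]_1\le C\epsilon_K+o(1),\qquad[\psi(I-I^K)]_2\le C\epsilon_K^{1/3}+o(1),\tag{S4}$$
where $C$ does not depend on $K$.

*Step 3: conditional moments.* Fix $K$. The conditional covariances $c_{st}=E[X_sX_t\mid\mathcal G]$ are bounded and vanish unless $s$ and $t$ lie in the same square. The same is true of conditional fourth cumulants. Put $\Gamma(\omega,\omega')=E[J^K(\omega)\overline{J^K(\omega')}\mid\mathcal G]$. Then
$$\mathrm{Cov}(I^K(\omega),I^K(\omega')\mid\mathcal G)=|\Gamma(\omega,\omega')|^2+|\Gamma(\omega,-\omega')|^2+O(|D|^{-1}).\tag{S5}$$

By the ergodic theorem, $\sup_\omega|\Gamma(\omega,\omega)-f_K(\omega)|\to0$ boundedly in probability, uniformly in the position of $D$. Here $f_K$ is the trigonometric polynomial
$$f_K(\omega)=(2\pi K)^{-2}\sum_he^{ih^\top\omega}\sum_{s\in[0,K)^2}EX_sX_{s+h}.$$

We also have
$$\max_j\sum_k|\Gamma(\omega_j,\omega_k)|^2\le C_K,\qquad\sum_j|\Gamma(\omega_j,-\omega_j)|^2\le C_K.\tag{S6}$$
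The first bound holds because the matrix $(c_{st})$ has bounded operator norm. The second sum is a constant times $|D|^{-1}\sum c_{st}c_{s't'}$, taken over $s+t\equiv s'+t'$ modulo the sides of $D$. Given $s$, $t$ and $t'-s'$, there are at most four choices of $s'$. This proves the second bound.

*Step 4: the limit of $f_K$.* We have $f_K(\omega)^{1/2}=\lim\|J^K(\omega)\|_2$. Fatou's lemma and Parseval's identity give
$$\int(f_K^{1/2}-f_{K'}^{1/2})^2\le(\epsilon_K+\epsilon_{K'})^2.$$
So $f_K$ converges in $L^1$ to some $f$. Comparing Fourier coefficients shows that $f$ is the spectral density of $Z$.

By (S3), $\psi f_K$ is uniformly bounded. Hence
$$v_K:=8\pi^2\int\psi^2f_K^2\to\sigma_1^2<\infty.$$
As in the proof of Theorem 2.1(c), $\int\psi^2f=E(\sum_ha_hZ_h)^2>0$. So $\sigma_1^2>0$.

*Step 5: the subsampling estimator.* Given $\mathcal G$, $J^K$ is a normalised sum of bounded, independent, centred variables. So $I^K$ has bounded conditional moments of every order. Blocks that meet no common square are conditionally independent, and the other pairs form a fraction $O(b/n)$.

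The block averages of $I^K$ and $(I^K)^2$ therefore differ from their conditional means by $o(1)$ in $L^2$, uniformly in frequency. By (S5), the convergence of $\Gamma(\omega,\omega)$, and the second bound in (S6), we get $(\widehat\sigma^K_{1,n})^2\to_Pv_K$.

The quantity $\widehat\sigma_{1,n}$ is a seminorm of the array $\psi I^{(\ell)}$, dominated by a multiple of its root mean square. By (S4),
$$\|\widehat\sigma_{1,n}-\widehat\sigma_{1,n}^K\|_2\le C\epsilon_K^{1/3}+o(1).$$
Letting $K\to\infty$ gives $\widehat\sigma_{1,n}^2\to_P\sigma_1^2$.

*Step 6: the bootstrap variance.* By (2) and Step 3, $E[\widehat f^K(\omega_j)\mid\mathcal G]-f_K(\omega_j)\to0$ in $L^2$, uniformly in $j$. By (S5) and the first bound in (S6),
$$\mathrm{Var}(\widehat f^K(\omega_j)\mid\mathcal G)\le C_K\big(\max_k\lambda_k+n^{-1}\big)\to0.$$
Together with (S4), this gives $[\widehat f-f_K]_1\le C\epsilon_K+o(1)$. Step 1 and Hölder's inequality then give $[\psi(\widehat f-f_K)]_2\le C\epsilon_K^{1/3}+o(1)$.

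Finally,
$$\mathrm{Var}_*Q^*=2(2\pi)^4n^{-1}\sum_j\psi^2(\omega_j)\widehat f^2(\omega_j)+O_P(n^{-1}),$$
where the error comes from at most three self-conjugate frequencies. With $f_K$ in place of $\widehat f$, the main term is a Riemann sum converging to $v_K$. Letting $n\to\infty$ and then $K\to\infty$ gives $\mathrm{Var}_*Q^*\to_P\sigma_1^2$. ∎
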